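# UPPER AND LOWER COMPLEXITY THEOREMS FOR THE COMMON FIXED POINT PROBLEM OF MANY NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Hu and Wong [Taiwanese J. Math. 15 (2011), 1341-1367] proved convergence of an iterative scheme for a common solution of an equilibrium problem and a fixed point problem of countably many nonexpansive mappings. We ask how many evaluations of the mappings any scheme needs. Suppose that $m$ nonexpansive self-mappings of a closed convex subset of a Hilbert space have a common fixed point within a known distance $R$ of a given point, and that all $m$ residuals are to be made at most $\varepsilon R$. The classical bound is $O(m\varepsilon^{-2})$ evaluations. We give a deterministic algorithm that uses $O(m\varepsilon^{-1}+\sqrt m\,\varepsilon^{-2})$ evaluations, and a randomized algorithm that uses $O(m\varepsilon^{-2/3}+\sqrt m\,\varepsilon^{-2})$ evaluations and succeeds with probability at least $2/3$. In infinite dimension, for $m\ge4$ and $\varepsilon\le1/32$, both bounds are optimal: the first term up to an absolute constant, and the second up to a factor $O(\log^4(1/\varepsilon))$. Only evaluations are counted. We also obtain a strongly convergent method with explicit residual bounds for the problem of Ceng, Hu and Wong, given a bound on the distance to its solution set.

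*Mathematics Subject Classification*: 47H09, 47J26, 68Q25, 90C60.

*Key words and phrases*: Common fixed point, Nonexpansive mapping, Generalized mixed equilibrium problem with perturbation, Oracle complexity, Randomized algorithm, Lower bound.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $F(S)$ for the fixed point set of a mapping $S$, and call $S$ nonexpansive if it is $1$-Lipschitz. A mapping $A$ is $\kappa$-inverse-strongly monotone, where $\kappa>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$$

for all $x,y$ in its domain. When $\kappa=1$, it is called firmly nonexpansive.

Ceng, Hu and Wong [1] studied the generalized mixed equilibrium problem with perturbation, which asks for $\bar x\in C$ with

$$f(\bar x,y)+\varphi(y)-\varphi(\bar x)+\langle(A+B)\bar x,y-\bar x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

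Its solution set is denoted by $GMEPP$. We refer to their standing assumptions as (E): the mappings $A,B:C\to H$ are $\kappa_A$- and $\kappa_B$-inverse-strongly monotone, and $f,\varphi$ satisfy the hypotheses of [1, Lemma 2.4]. We use the latter hypotheses only through the conclusion of that lemma. For $\lambda>0$ and $x\in H$, exactly one point $z=T_\lambda^{(f,\varphi)}x\in C$ satisfies

$$f(z,y)+\varphi(y)-\varphi(z)+\lambda^{-1}\langle y-z,z-x\rangle\ge0,\quad\forall y\in C,$$

and $T_\lambda^{(f,\varphi)}$ is firmly nonexpansive. Building on Aoyama, Kimura, Takahashi and Toyoda [2] and Plubtieng and Kumam [3], they proved the following result.

**Theorem CHW.** ([1, Theorem 3.1]). *Assume (E), and let $S_1,S_2,\ldots:C\to C$ be nonexpansive with $F=GMEPP\cap\bigcap_nF(S_n)\ne\emptyset$. Assume that $\sum_n\sup_{x\in D}\|S_{n+1}x-S_nx\|<\infty$ for bounded $D\subset C$, and that $F(\lim_nS_n)=\bigcap_nF(S_n)$. For $u,x_1\in C$, put*

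$$y_n=T^{(f,\varphi)}_{\lambda_n}(x_n-\lambda_n(A+B)x_n),\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_ny_n+\delta_nS_ny_n,$$

*with parameters satisfying conditions (i)-(v) of [1, Theorem 3.1]. Then $x_n\to P_Fu$.*

For $0<\lambda\le\min\{\kappa_A,\kappa_B\}$, the mapping

$$S_0=T_\lambda^{(f,\varphi)}(I-\lambda(A+B))\tag{1.2}$$

is nonexpansive, because $I-\lambda(A+B)$ is the mean of the nonexpansive mappings $I-2\lambda A$ and $I-2\lambda B$. Moreover $F(S_0)=GMEPP$. So the underlying task is to find a common fixed point of many nonexpansive mappings. Theorem CHW does not say how much work is needed to satisfy the first $m$ constraints to a given accuracy, or whether another scheme could need much less. We answer these questions.

Let $S_1,\dots,S_m:C\to C$ be nonexpansive with $F=\bigcap_iF(S_i)\ne\emptyset$. Given $u\in C$ and $R>0$ with $\operatorname{dist}(u,F)\le R$, we seek $x\in C$ such that

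$$r(x):=\max_{1\le i\le m}\|x-S_ix\|\le\varepsilon R.\tag{1.3}$$

An algorithm knows $C,u,R,m,\varepsilon$. It learns about the mappings only through *evaluations*, in each of which it chooses $i$ and $x\in C$ and receives $S_ix$. All other computations, including $P_C$, are free. Let $N_{\rm det}(m,\varepsilon)$ be the least number of evaluations with which a deterministic algorithm achieves (1.3) on every such problem in $H$. Define $N_{\rm ran}(m,\varepsilon)$ in the same way for randomized algorithms, which must succeed on each problem with probability at least $2/3$.

For one mapping the answer is known. Halpern's iteration needs $O(\varepsilon^{-1})$ evaluations (Sabach and Shtern [4], Lieder [5]), and this is optimal (Park and Ryu [6]; see also Jang and Ryu [7]).

For $m$ mappings, one can search for an index violating (1.3) and replace $x$ by $(x+S_ix)/2$. This lowers the squared distance to each point of $F$ by at least $\varepsilon^2R^2/4$, so $O(m\varepsilon^{-2})$ evaluations suffice. We know of no better published bound for general nonexpansive mappings. Accelerating the mean $\bar S=m^{-1}\sum_iS_i$, even with variance reduction [8], does not improve it. The reason is that the inequality

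$$m^{-1}\sum_i\|x-S_ix\|^2\le2\|x-\bar Sx\|\operatorname{dist}(x,F)$$

then calls for a residual of order $\varepsilon^2R/m$ for $\bar S$.

Sharper results are known in convex optimization. Woodworth and Srebro [9] found the order $m\varepsilon^{-1}$ for deterministic minimization of a mean of Lipschitz convex functions with proximal oracles. Carmon, Jambulapati, Jin and Sidford [10] and Asi et al. [11] found, up to logarithms, the randomized order $m\varepsilon^{-2/3}+\varepsilon^{-2}$ for minimizing their maximum. These algorithms need convex objective functions, and the residuals in (1.3) are not convex.

Our main result is the following. If $\dim H=\infty$, $m\ge4$ and $0<\varepsilon\le1/32$, then

$$c_1\Big(\frac m\varepsilon+\frac{\sqrt m}{\varepsilon^2\log^4(1/\varepsilon)}\Big)\le N_{\rm det}(m,\varepsilon)\le c_2\Big(\frac m\varepsilon+\frac{\sqrt m}{\varepsilon^2}\Big),\tag{1.4}$$

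$$c_1\Big(\frac m{\varepsilon^{2/3}}+\frac{\sqrt m}{\varepsilon^2\log^4(1/\varepsilon)}\Big)\le N_{\rm ran}(m,\varepsilon)\le c_2\Big(\frac m{\varepsilon^{2/3}}+\frac{\sqrt m}{\varepsilon^2}\Big),\tag{1.5}$$

with absolute constants $c_1,c_2>0$. The upper bounds hold in every Hilbert space, for all $m\ge1$ and $0<\varepsilon\le1$.

The proofs draw on several earlier ideas. We project onto accumulated half-spaces, as in the methods of Haugazeau type [12] and the shrinking projection method [13]. We average approximate fixed points, in the spirit of Bruck [14]. Our rule for choosing the next mapping is of Blackwell's approachability type [15], and our sampling weights follow Clarkson's reweighting idea [16]. The chain constructions behind the terms $m\varepsilon^{-1}$ and $m\varepsilon^{-2/3}$ are adapted from [9] and [10], and the reduction to zero-respecting algorithms follows [9, 17]. The main new ingredients are the shifted probe (2.3), the potential (3.2) that bounds the work spent on each mapping, and the folding mappings of Lemma 2.5, which produce the term $\sqrt m\,\varepsilon^{-2}$ in the lower bounds.

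## 2. Preliminaries and Notations

We use two classical results; see [18].

**Lemma 2.1.** (Kirszbraun). *A nonexpansive mapping from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space.*

**Lemma 2.2.** (Demiclosedness). *If $S:C\to C$ is nonexpansive, $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $x\in F(S)$.*

For $a\in H$ and $\rho>0$, put

$$G_ix=\frac1{2\rho}(I-S_iP_C)(a+\rho x),\quad x\in H.\tag{2.1}$$

These mappings are firmly nonexpansive, and their common zero set is $Z=(F-a)/\rho$. Since $P_C$ is nonexpansive and fixes the values of $S_i$,

$$r(P_C(a+\rho x))\le2\rho\max_i\|G_ix\|.\tag{2.2}$$

Fix $0<\alpha\le1$ and $\eta>0$. Our algorithms keep a closed convex set $Q$, initially $H$, and its *current point* $y=P_Q0$. A *probe* of the index $i$ with shift $s\in H$ performs

$$p=y,\qquad q=\frac{p-s}{1+\alpha},\qquad g=G_iq,\qquad Q\leftarrow Q\cap\{x:\langle g,q-x\rangle\ge\|g\|^2\}.\tag{2.3}$$

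It costs one evaluation, and we call $(p,q,g)$ its *record*. The probe is *accepted* if

$$\|g\|^2+\langle g,p-q\rangle\le\eta\|g\|,$$

and *rejected* otherwise. The set $Q$ is updated in both cases. We write

$$W(s;q,g)=2\langle g,s\rangle+\tfrac32\|g\|^2+2\alpha\langle g,q\rangle.$$

**Lemma 2.3.** *The following hold for every sequence of probes.*

(i) *We have $Z\subset Q$, and hence $\|y\|\le\operatorname{dist}(0,Z)$. If $p$ is an earlier current point, then*
$$\langle p,y-p\rangle\ge0,\qquad\|y-p\|^2\le\|y\|^2-\|p\|^2.$$

(ii) *A rejected probe increases $\|y\|^2$ by more than $\eta^2$.*

(iii) *An accepted probe satisfies $W(s;q,g)\le2\eta^2$.*

*Proof.* By firm nonexpansiveness, the half-space in (2.3) contains $Z$. The sets $Q$ decrease, so the characterization of the projection gives the rest of (i).

After a rejected probe, the new current point $y$ satisfies
$$\langle g,p-y\rangle\ge\|g\|^2+\langle g,p-q\rangle>\eta\|g\|.$$
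Hence $\|y-p\|>\eta$, and (ii) follows from (i).

Finally, $p-q=s+\alpha q$ and $2\eta\|g\|\le\frac12\|g\|^2+2\eta^2$. This gives (iii). ∎

**Lemma 2.4.** *Let $G:H\to H$ be firmly nonexpansive and $\|z\|\le1$. Let $(p_l,q_l,g_l)$, $1\le l\le n$, be triples, and put $s_0=0$ and $s_l=g_1+\dots+g_l$. Suppose that, for each $l$,*

$$\|p_l\|\le1,\qquad g_l=Gq_l,\qquad\langle g_l,q_l-z\rangle\ge0,\qquad E_l:=\sum_{j=1}^lW(s_{j-1};q_j,g_j)\le3\alpha^2,$$

*and that $q_l=(p_l-s_j)/(1+\alpha)$ for some $0\le j<l$. Then*

(i) *$E_l\ge-\alpha^2$, $\ \|s_l+\alpha z\|\le2\alpha$ and $\sum_{j\le l}\|g_j\|^2\le8\alpha^2$ for each $l$;*

(ii) *the mean $\bar p$ of $p_1,\dots,p_n$ satisfies $\|G\bar p\|\le4\alpha+7\sqrt{\alpha/n}$.*

*Proof.* Expanding $\|s_l\|^2$ gives

$$E_l+\alpha^2\|z\|^2=\|s_l+\alpha z\|^2+\frac12\sum_{j\le l}\|g_j\|^2+2\alpha\sum_{j\le l}\langle g_j,q_j-z\rangle.$$

The three terms on the right are nonnegative, and their sum is at most $4\alpha^2$. This proves (i). It also gives $\|s_l\|\le3\alpha$ and $\sum_{j\le n}\langle g_j,q_j-z\rangle\le2\alpha$. Consequently $\|q_l\|\le2$ and $\|q_l-p_l\|\le4\alpha$.

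Let $\bar q$ and $\bar g$ be the means of the $q_l$ and the $g_l$. Then $\|\bar g\|\le3\alpha/n$, and

$$\begin{aligned}\|\bar g-G\bar q\|^2&\le\frac1n\sum_l\|g_l-G\bar q\|^2\le\frac1n\sum_l\langle g_l-G\bar q,q_l-\bar q\rangle\\&=\frac1n\sum_l\langle g_l,q_l-z\rangle+\langle\bar g,z-\bar q\rangle\le\frac{11\alpha}n.\end{aligned}$$

Thus $\|G\bar q\|\le7\sqrt{\alpha/n}$. Since $\|\bar p-\bar q\|\le4\alpha$, we obtain (ii). ∎

The last two lemmas serve the lower bounds. The first gives two mappings that cannot be told apart on a line but behave very differently off it.

**Lemma 2.5.** *For $0<\theta\le1/4$ there are nonexpansive mappings $\Theta,\Theta^*:\mathbf R^2\to\mathbf R^3$ with the following properties.*

(i) *$\Theta(t,0)=\Theta^*(t,0)$ for all $t$, and both mappings vanish at the origin.*

(ii) *$\Theta(b,\theta b)=(b,\theta b,0)$ and $\Theta^*(b,b)=(b,b,0)$ for $b\ge0$.*

(iii) *The third component of $\Theta$ is zero. The third component $\psi$ of $\Theta^*$ satisfies*
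$$\psi(t,c)\ge\tfrac12\sqrt\theta\,\min\{c,t-c\},\quad0\le c\le t.$$

*Proof.* Identify $(t,c)$ with $(t,c,0)$, and put $v(\omega)=(\cos\omega,\sin\omega,0)$. We define both mappings on the half-plane $c\ge0$, and extend them by first replacing $c$ with $\max\{c,0\}$. Put

$$\Theta(\varrho v(\omega))=\varrho v(\max\{\omega,\theta-\omega\}),\quad\varrho\ge0,\ 0\le\omega\le\pi.$$

Next, define $\mu>0$ by $\sqrt{1-\mu^2}\cos(\pi/8-\theta/2)=\cos(\pi/8)$. The unit vector

$$w=\sqrt{1-\mu^2}\,v(\pi/8+\theta/2)+(0,0,\mu)$$

makes the angle $\pi/8$ with both $v(\theta)$ and $v(\pi/4)$. Let $\Theta^*$ be the identity for $\omega\ge\pi/4$. On each of the sectors $0\le\omega\le\pi/8$ and $\pi/8\le\omega\le\pi/4$, let it be linear, with

$$v(0)\mapsto v(\theta),\qquad v(\pi/8)\mapsto w,\qquad v(\pi/4)\mapsto v(\pi/4).$$

Both mappings are continuous on the half-plane and isometric on each of finitely many sectors. Hence they are nonexpansive. Properties (i) and (ii) follow from the definitions and $\arctan\theta\ge\theta/2$. For $0\le c\le t$,

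$$\psi(t,c)=\frac{\mu}{\sin(\pi/8)}\min\Big\{c,\frac{t-c}{\sqrt2}\Big\}\ge\mu\min\{c,t-c\}.$$

Finally,
$$\mu^2\ge\cos^2(\pi/8-\theta/2)-\cos^2(\pi/8)=\sin(\pi/4-\theta/2)\sin(\theta/2)\ge\theta/4.\qquad∎$$

For an algorithm working in $\mathbf R^J$, call a coordinate *revealed* once it has been nonzero in some answer. Following [17], the algorithm is *zero-respecting* if its evaluation points and its output vanish on all coordinates not yet revealed.

**Lemma 2.6.** *Let $\dim H=\infty$, $N\ge N_{\rm ran}(m,\varepsilon)$, and let $J$ be finite. There is a randomized zero-respecting algorithm with at most $N$ evaluations and the following property. For any $m$ nonexpansive self-mappings of $\mathbf R^J$ with a common fixed point $z$, $\|z\|\le1$, its output satisfies $r(x)\le8\varepsilon$ with probability at least $1/2$.*

*Proof.* Put $\delta=2\varepsilon$, and let $\mathcal A$ be an algorithm with $N$ evaluations for $C=H$, $u=0$, $R=2$. We embed the given problem randomly in $H$ and simulate $\mathcal A$.

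Put $\kappa=(N+1)^{-1/2}$. On $\mathbf R^{J'}=\mathbf R^J\oplus\mathbf R^{N+1}$, define

$$S_i'(x,w_1,\dots,w_{N+1})=(S_ix,\kappa,w_1,\dots,w_N),\qquad z'=(z,\kappa,\dots,\kappa).$$

Then $S_i'$ is nonexpansive and $\|z'\|\le2$. Whenever the last coordinate of $\xi$ is zero,
$$\|S_i'\xi-z'\|^2\le\|\xi-z'\|^2-\kappa^2.$$

Choose $\tau>0$ with $\tau\sqrt{|J'|}\le\min\{\delta,\kappa^2/17\}$. Let $\sigma$ act on each coordinate by $t\mapsto\operatorname{sign}(t)\max\{|t|-\tau,0\}$. Let $Y$ be the set of $\xi$ with $\|\xi\|\le6$ whose last coordinate has modulus at most $\tau$. Then $z'\notin Y$, and for $\xi\in Y$,

$$\|S_i'\sigma\xi-z'\|^2\le\|\sigma\xi-z'\|^2-\kappa^2\le\|\xi-z'\|^2.$$

By Lemma 2.1, there is a nonexpansive $\hat S_i$ on $\mathbf R^{J'}$ that equals $S_i'\sigma$ on $Y$ and fixes $z'$.

Take $|J'|$ disjoint blocks of $\Lambda$ vectors from an orthonormal sequence in $H$. Choose $e_j$ uniformly from the $j$th block, independently, and put $U\xi=\sum_j\xi_je_j$. Let $P$ be the projection onto the ball of radius $6$ about $0$ in $H$. The mappings $\tilde S_i=U\hat S_iU^*P$ are nonexpansive and fix $Uz'$.

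The simulation runs as follows. When $\mathcal A$ names a point $v$, compute $\xi=\sigma U^*Pv$. If $\xi$ is nonzero on an unrevealed coordinate of $J'$, abort and output $0$. Otherwise, if $v$ is an evaluation point for the index $i$, compute $S_i'\xi$ and answer $US_i'\xi$. If $v$ is the output of $\mathcal A$, output the $J$-part of $\xi$.

This algorithm is zero-respecting. Each answer reveals at most one more of the coordinates $w_1,w_2,\dots$, in order, so $w_{N+1}$ is never revealed. Until an abort, we therefore have $U^*Pv\in Y$, and the answers are those of $\tilde S_i$.

Fix $j$, the random choices of $\mathcal A$, and all $e_{j'}$ with $j'\ne j$. Until $j$ is revealed or an abort occurs, the points named by $\mathcal A$ follow a list of at most $N+1$ points that does not depend on $e_j$. For each of them, at most $36/\tau^2$ vectors $e$ of the $j$th block satisfy $|\langle Pv,e\rangle|>\tau$. Hence an abort has probability at most $36|J'|(N+1)/(\tau^2\Lambda)$. We choose $\Lambda$ so that this is at most $1/6$.

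With probability at least $1/2$, there is no abort and the output $v$ of $\mathcal A$ satisfies $\|v-\tilde S_iv\|\le\delta$ for all $i$. In that event,
$$\|v-Uz'\|\le\delta+\|Pv-Uz'\|.$$
If $v\ne Pv$, the angle between $v-Pv$ and $Pv-Uz'$ has cosine at least $(6-2)/(6+2)$, so
$$\|v-Uz'\|\ge\|Pv-Uz'\|+\tfrac12\|v-Pv\|.$$
Thus $\|v-Pv\|\le2\delta$. It follows that $\|U^*Pv-S_i'\xi\|\le3\delta$, and hence $\|\xi-S_i'\xi\|\le4\delta=8\varepsilon$. ∎

## 3. Upper and Lower Complexity Theorems

We prove the two upper bounds first, then the two lower bounds, and finally return to problem (1.1).

**Theorem 3.1.** *Let $H$ be any real Hilbert space, $m\ge1$, $0<\varepsilon\le1$ and $M=\lceil26/\varepsilon\rceil$. Then*

$$N_{\rm det}(m,\varepsilon)\le30\,mM+38\sqrt m\,M^2.$$

*Proof.* For an integer $n\ge1$, put $\alpha=1/n$ and $\eta^2=\alpha^3/2$. We define a procedure $\mathcal D(n)$ for the mappings (2.1).

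Each index $i$ holds vectors $D_i,s_i$, initially zero, and the record $(p_i,q_i,g_i)$ of its latest accepted probe. With $y$ the current point, put

$$\Delta_i=2\langle D_i,p_i-y\rangle+\|p_i-y\|^2+\alpha^{-2}W(s_i;q_i,g_i).\tag{3.1}$$

If $i$ has no record yet, put $\Delta_i=\infty$. Round $l=1,\dots,n$ has two parts.

1. While some $\Delta_i>3\alpha$, probe the least such $i$ with shift $s_i$. If the probe is accepted, its record becomes the record of $i$.
2. Set $y_l=y$. For every $i$, add $p_i-y$ to $D_i$ and add $g_i$ to $s_i$.

If $\|y\|>1$ at any time, the procedure *exits* at once and returns $y$. Otherwise it *completes* and returns the mean $\bar y$ of $y_1,\dots,y_n$.

In Steps 1 and 2, we fix a finite initial part of the run during which $\|y\|\le1$, and let $z$ be the current point at its end. Then $\|z\|\le1$, and $\langle g,q-z\rangle\ge0$ for every probe in that part. We also fix $i$ and omit it from the notation.

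**Step 1.** *Throughout this part, $\|D\|\le2$ and $\|s+\alpha z\|\le2\alpha$. The squared norms of the vectors added to $s$ have sum at most $8\alpha^2$.*

Consider the records held at the ends of the finished rounds, and define $E_l$ from them as in Lemma 2.4. The update in part 2 increases $\|D\|^2+\alpha^{-2}E$ by exactly $\Delta$, which is then at most $3\alpha$. So after round $l$,

$$\|D\|^2+\alpha^{-2}E_l\le3\alpha l\le3.$$

Hence Lemma 2.4 applies, and its part (i) gives all three assertions.

**Step 2.** *The procedure makes at most $15mn+2n^3$ probes.*

Once $i$ has a record, define

$$\Psi=2\langle D,p\rangle-\|p\|^2+\alpha^{-2}W(s;q,g).\tag{3.2}$$

The first record is obtained in round 1, when $D=0$. At that time $\Psi\le\alpha\le1$ by Lemma 2.3(iii). At all times, Step 1 gives

$$W(s;q,g)=2\langle g,s+\alpha z\rangle+\tfrac32\|g\|^2+2\alpha\langle g,q-z\rangle\ge-\tfrac23\|s+\alpha z\|^2\ge-\tfrac83\alpha^2,$$

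and therefore $\Psi\ge-8$.

Suppose that $(p,q,g)$ is replaced by $(y,q',g')$, where $y$ is the current point just before the accepted probe. By Lemma 2.3(i) and (iii), $\Psi$ decreases by

$$2\langle D,p-y\rangle+\|y\|^2-\|p\|^2+\alpha^{-2}\big(W(s;q,g)-W(s;q',g')\big)\ge\Delta-\alpha>2\alpha.$$

The only other changes occur in part 2, where $\Psi$ changes by

$$2\langle p-y,p\rangle+2\alpha^{-2}\|g\|^2\le2\alpha^{-2}\|g\|^2.$$

By Step 1, these changes total at most $16$. Hence the record of $i$ is replaced at most $(1+16+8)/(2\alpha)=12.5n$ times.

By Lemma 2.3(ii), at most $\eta^{-2}=2n^3$ probes are rejected, over all indices together. These bounds hold for every initial part with $\|y\|\le1$. Adding the $m$ first records and a possible exiting probe proves the claim.

**Step 3.** *If the procedure completes, then $\|G_i\bar y\|\le13/n$ for all $i$.*

Let $\bar p$ be the mean of the points $p_i$ held at the ends of the $n$ rounds. Lemma 2.4(ii) gives $\|G_i\bar p\|\le11/n$. Moreover $\|\bar p-\bar y\|=\|D_i\|/n\le2/n$.

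**Step 4.** *Restarting the procedure gives the stated bound.*

Take $n=\min\{M,\lceil\sqrt m\rceil\}$ and $\rho=nR/M$. Starting with $a=u$, run $\mathcal D(n)$. If it exits with $y$, replace $a$ by $a+\rho y$ and start afresh. Since $y=P_Q0$, $Z\subset Q$ and $\|y\|>1$, we have

$$\|a+\rho y-x^*\|^2\le\|a-x^*\|^2-\rho^2,\quad\forall x^*\in F.$$

So there are at most $M^2/n^2$ exits before a run completes. For that run, (2.2) and Step 3 give

$$r(P_C(a+\rho\bar y))\le26\rho/n\le\varepsilon R.$$

The total number of evaluations is at most

$$\frac{2M^2}{n^2}(15mn+2n^3)=\frac{30mM^2}n+4nM^2\le30mM+38\sqrt m\,M^2.\qquad∎$$

**Theorem 3.2.** *There is an absolute constant $c_2$ such that, in any real Hilbert space, for $m\ge1$ and $0<\varepsilon\le1$,*

$$N_{\rm ran}(m,\varepsilon)\le c_2\big(m\varepsilon^{-2/3}+\sqrt m\,\varepsilon^{-2}\big).$$

*Proof.* Put $M=\lceil56/\varepsilon\rceil$. If $m\le M^2$, then $mM\le\sqrt mM^2$, and Theorem 3.1 suffices. So let $m>M^2$. Use (2.1) with $a=u$ and $\rho=R$, so that every current point has norm at most $1$. Put

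$$n=\big\lceil\max\{M^{2/3},M^2/\sqrt m\}\big\rceil,\qquad\alpha=\frac n{M^2},\qquad\eta^2=\frac{\alpha^2}n,\qquad\beta=\frac{\ln n}n.$$

Then $7\le n\le M$.

Each index $i$ holds a shift $s_i$, initially $0$, and a weight $v_i$, initially $1$. A *visit* to $i$ probes $i$ with shift $s_i$ until a probe is accepted. Let $\delta_i(Q)$ be the increase of $\|y\|^2$ caused by a visit starting from $Q$, with the present shift. By Lemma 2.3(ii), the visit makes at most $1+\delta_i(Q)/\eta^2$ probes. Round $l$ has four parts.

1. Put $V=\sum_iv_i$. Draw repeatedly: with probability $v_i/(V+1)$ visit $i$, keeping the resulting $Q$; with probability $1/(V+1)$ go to part 2.
2. Set $y_l=y$. For each $i$, make a visit starting from a separate copy of $Q$. Put $\delta_{il}=\delta_i(Q)$, and let $(p_{il},q_{il},g_{il})$ be the accepted record.
3. If some $\delta_{il}>1/n$, call the round *bad*, and replace $Q$ by the copy resulting from one such visit. Otherwise call it *good*, keep $Q$, and add $g_{il}$ to $s_i$ for every $i$.
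4. With $\xi_{il}=n^3\delta_{il}$, replace each $v_i$ by $(1-\beta)v_i+\beta+\beta v_i\xi_{il}$.

Stop after $n$ good rounds, and let $\bar y$ be the mean of their points $y_l$. A bad round increases $\|y\|^2$ by more than $1/n$, so there are fewer than $2n$ rounds. Write $v_{il}$ for the weight at the start of round $l$, and put

$$\Sigma=\sum_{l,i}v_{il}\delta_{il}.$$

**Step 1.** *$\mathbf E\Sigma\le1$.*

Condition on the history before a draw in part 1. The expected increase of $\|y\|^2$ caused by the visit chosen at this draw, if any, is
$$(V+1)^{-1}\sum_iv_i\delta_i(Q).$$
The draw ends part 1 with probability $(V+1)^{-1}$, and it then contributes $\sum_iv_i\delta_i(Q)$ to $\Sigma$. The two expectations are equal. Summing over all draws shows that $\mathbf E\Sigma$ is the expected total increase of $\|y\|^2$ in parts 1, which is at most $1$.

**Step 2.** *The expected number of probes is at most $8mM^{2/3}+7\sqrt mM^2$.*

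The weights satisfy
$$v_{i,l+1}-1=(1-\beta)(v_{il}-1)+\beta v_{il}\xi_{il}.$$
Thus $v_{il}\ge1$. Summing the geometric series, and including the final weights, gives

$$\sum_{l,i}(v_{il}-1)\le n^3\Sigma.\tag{3.3}$$

Part 1 makes $V$ visits in conditional expectation, and part 2 makes $m$. Hence the expected number of accepted probes is at most $4mn+n^3$. At most $\eta^{-2}$ probes are rejected in parts 1, and at most $\Sigma\eta^{-2}$ in parts 2. Since $n^3\le M^4/n=\eta^{-2}$, the expected total is at most $4mn+3M^4/n$. The choice of $n$ gives the claim.

**Step 3.** *If $\Sigma\le6$, then $\|G_i\bar y\|\le28/M$ for all $i$.*

By (3.3), every weight is at most $1+6n^3\le n^4$. Also
$$v_{i,l+1}\ge(1-\beta)(1+\beta\xi_{il})v_{il},$$
and $-\ln(1-\beta)\le2\beta$. Therefore

$$\sum_l\ln(1+\beta\xi_{il})\le4\ln n+4n\beta=8\ln n.\tag{3.4}$$

We claim that

$$\sqrt\xi\le1+2\beta^{-1}\ln(1+\beta\xi),\quad0\le\xi\le n^2.\tag{3.5}$$

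For $\xi\le\beta^{-1}$, the right side is at least $1+\xi$. For $\beta^{-1}\le\xi\le\beta^{-2}$, it is at least $2\beta^{-1}\ln2\ge\beta^{-1}$. For $\xi\ge\beta^{-2}$, it is at least $2\beta^{-1}\ln(n/\ln n)\ge n$. This proves (3.5).

In good rounds, $\xi_{il}\le n^2$. So (3.4) and (3.5) give $\sum_{l\text{ good}}\sqrt{\xi_{il}}\le17n$. Let $\bar p_i$ be the mean of $p_{il}$ over the good rounds. Lemma 2.3(i) gives $\|p_{il}-y_l\|^2\le\delta_{il}$, and hence

$$\|\bar p_i-\bar y\|\le17n^{-3/2}\le17/M.$$

The records of the good rounds satisfy the hypotheses of Lemma 2.4 with $z=P_Z0$, because $2n\eta^2=2\alpha^2$. Thus
$$\|G_i\bar p_i\|\le4\alpha+7\sqrt{\alpha/n}\le11/M,$$
and the claim follows.

Finally, halt the algorithm if it would exceed six times the bound of Step 2. By Markov's inequality, with probability at least $2/3$ it is not halted and $\Sigma\le6$. In that event, (2.2) gives $r(P_C(u+R\bar y))\le56R/M\le\varepsilon R$. ∎

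**Theorem 3.3.** *There is an absolute constant $c_1>0$ such that, if $\dim H=\infty$, $m\ge4$ and $0<\varepsilon\le1/32$, then*

$$N_{\rm ran}(m,\varepsilon)\ge c_1\Big(\frac m{\varepsilon^{2/3}}+\frac{\sqrt m}{\varepsilon^2\log^4(1/\varepsilon)}\Big).$$

*Proof.* By Lemma 2.6, it is enough to find random problems that are hard for zero-respecting algorithms. We construct a *plain* problem for the first term and a *full* problem for the second.

**Step 1.** *Construction of the problems.*

Put $\nu=\lfloor(m-1)/2\rfloor\ge m/4$. We use mappings $S_1,\dots,S_{2\nu}$ and one further mapping $\Pi$. If a mapping remains, it is the identity. Split $\{1,\dots,2\nu\}$ into classes $I_0,I_1$ of size $\nu$. Let $k\ge1$ and $b>0$.

Both problems have coordinates $x_0,\dots,x_k$. For $1\le j\le k$, *link* $j$ is the equation $x_{j-1}=x_j$. Its *owner* is chosen uniformly from $I_{j\bmod2}$. On these coordinates, $S_i$ is the projection onto the solution set of the links owned by $i$. These links involve disjoint pairs, so $S_i$ simply averages each pair.

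In the plain problem there are no other coordinates, $\Pi$ is the projection onto $\{x_0=b\}$, and $b=(k+1)^{-1/2}$. The vector $(b,\dots,b)$ is a common fixed point of norm $1$.

In the full problem, take

$$k=2^d\ \ (d\ge1),\qquad b=\frac1{2d\sqrt k},\qquad\theta=\frac1{4\sqrt m}.$$

For $1\le j<k$, let $\ell_j$ be the largest power of $2$ dividing $j$, and put $j^-=j-\ell_j$ and $L_j=d\ell_j$. *Bypass* $j$ consists of the new coordinates

$$t_j,\qquad h_j,\qquad c_{j,i,1},\dots,c_{j,i,L_j}\quad(1\le i\le2\nu).$$

Its owner $\iota_j$ is uniform in $\{1,\dots,2\nu\}$. All owners are independent.

Abbreviate $L=L_j$ and $c_l=c_{j,i,l}$. On bypass $j$, the mapping $S_i$ acts by

$$(t_j,c_1,\dots,c_L,h_j)\longmapsto(t',c',c_1,\dots,c_{L-1},h'),$$

where

$$(t',c',h')=\begin{cases}\Theta^*(t_j,c_L),&i=\iota_j,\\ \Theta(t_j,c_L),&i\ne\iota_j.\end{cases}$$

It leaves $c_{j,i',l}$ unchanged for $i'\ne i$. Thus $S_i$ is a direct sum of nonexpansive mappings.

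Form disjoint groups of coordinates $\Gamma_0,\dots,\Gamma_k$. The group $\Gamma_j$ contains $x_j$, every $t_{j'}$ with $(j')^-=j$, and, if $1\le j<k$, the coordinate $c_{j,\iota_j,L_j}$. Let $\Pi$ be the projection onto the affine subspace on which the coordinates within each group are equal, and those in $\Gamma_0$ equal $b$.

By Lemma 2.5(ii), a common fixed point is given by

$$x_j=t_j=b,\qquad h_j=0,\qquad c_{j,\iota_j,l}=b,\qquad c_{j,i,l}=\theta b\quad(i\ne\iota_j).$$

Since $\sum_j\ell_j=dk/2$, its squared norm is at most $b^2\big(2k+(1+m\theta^2)d^2k/2\big)\le1$.

**Step 2.** *If $x_k=0$, then the residual $\delta=r(x)$ satisfies*

$$\delta>\frac1{4k^{3/2}}\quad\text{(plain problem)},\qquad\delta\ge\frac1{80\,d^2m^{1/4}\sqrt k}\quad\text{(full problem)}.\tag{3.6}$$

In both problems, $|x_0-b|\le\delta$ and $|x_j-x_{j-1}|\le\sqrt2\,\delta$. Hence $b\le(1+\sqrt2k)\delta$, which gives the first inequality.

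For the second, we may assume $\delta\le b/20$. Let $j_0$ be the first index with $x_{j_0}\le b/2$. Then $x_j\ge0.4b$ for all $j\le j_0$, so $1\le j_0<k$. The map $j\mapsto j^-$ leads from $j_0$ to $0$ in at most $d$ steps, and $x_0-x_{j_0}\ge0.45b$. So some $j$ on this path satisfies

$$\min\{x_j,\ x_{j^-}-x_j\}\ge0.4b/d.$$

By Lemma 2.5(iii),
$$\psi(x_{j^-},x_j)\ge\frac b{10\,d\,m^{1/4}}.$$

On the other hand, a mapping $S_i$ with $i\ne\iota_j$ gives $|h_j|\le\delta$. The mapping $S_{\iota_j}$ then gives $\psi(t_j,c_{j,\iota_j,L_j})\le2\delta$. The mapping $\Pi$ shows that two coordinates in one group differ by at most $\sqrt2\delta$. Since $\psi$ is $1$-Lipschitz, $\psi(x_{j^-},x_j)\le4\delta$. This proves (3.6).

**Step 3.** *The revealed coordinates are controlled by a level.*

Run a zero-respecting algorithm. We define a nondecreasing *level* $\lambda$, initially $0$. Link $j$ is *open* while $\lambda=j-1$. Bypass $j$ is *open* while $j^-\le\lambda<j$. At most one link and at most $d$ bypasses are open at a time.

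An evaluation of $S_i$ *tests* $i$ for link $j$ if $i\in I_{j\bmod2}$ and it is the first evaluation of $S_i$ made while that link is open. It tests $i$ for bypass $j$ if it is the $L_j$th evaluation of $S_i$ made while that bypass is open. A test *succeeds* if $i$ is the owner. After an evaluation with successful tests, $\lambda$ becomes the largest of their indices $j$.

We claim that, at all times and for every $j>\lambda$:

(a) no coordinate of $\Gamma_j$ is revealed;

(b) $c_{j,i,l}$ is revealed only if $S_i$ has been evaluated at least $l$ times while bypass $j$ was open.

We argue by induction on the evaluations. The mapping $\Pi$ changes only coordinates in the groups, and keeps $\Gamma_j$ zero for $j>\lambda$. So it preserves (a) and (b).

Now consider an evaluation of $S_i$ at level $\lambda$. It can reveal $x_j$ with $j>\lambda$ only if $j=\lambda+1$ and $i$ owns link $j$. That is a successful test. If a bypass $j'$ has $(j')^->\lambda$, then $t_{j'}$ and all its $c$-coordinates are zero in the input. By Lemma 2.5(i), they are zero in the answer. On an open bypass, $S_i$ advances its own chain by at most one position, which preserves (b). In particular, $c_{j,\iota_j,L_j}$ cannot be revealed before a successful test for that bypass, or before the level reaches $j$ in another way. This proves the claim.

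**Step 4.** *After at most $N$ evaluations, $\mathbf E\lambda\le3N/\nu$.*

Fix a link or bypass with index $j$, and let $\nu'\in\{\nu,2\nu\}$ be its number of possible owners. Condition on the algorithm's random choices and on all other owners.

Consider the reference problem in which this link or bypass has no owner. For a link, this means that its equation is omitted. For a bypass, it means that every $S_i$ uses $\Theta$ on it, and that $\Gamma_j$ contains no $c$-coordinate.

As long as $\lambda<j$ and the owner has not been tested, the actual answers equal the reference answers. For a link, this holds because $x_{j-1}=x_j=0$ before it opens. For a bypass, it follows from (a) and Lemma 2.5(i).

The reference run tests a fixed list of $T\le\nu'$ distinct candidates. The actual run tests them in the same order until it finds the owner. Hence it succeeds with probability $T/\nu'$, and its expected number of tests is

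$$\sum_{l=1}^T\Big(1-\frac{l-1}{\nu'}\Big)\ge\frac T2.$$

After removing the conditioning, the probability of success is therefore at most $2/\nu'$ times the expected number of tests.

There are at most $N$ tests for links, and a success for a link raises the level by $1$. So links contribute at most $2N/\nu$ to $\mathbf E\lambda$.

Let $N_j$ be the number of evaluations made while bypass $j$ is open. That bypass has at most $N_j/L_j$ tests, and a success for it raises the level by at most $\ell_j$. Since $\sum_jN_j\le dN$, bypasses contribute at most

$$\sum_j\frac{\ell_j\,\mathbf EN_j}{\nu L_j}\le\frac N\nu.$$

This proves the claim.

**Step 5.** *Choice of $k$.*

If $N\le\nu k/7$, then $\mathbf P(\lambda=k)\le3/7$. By (a), the output then has $x_k=0$ with probability greater than $1/2$. By Lemma 2.6, it follows that

$$N_{\rm ran}(m,\varepsilon)>\nu k/7\ge mk/28\tag{3.7}$$

whenever (3.6) forces $\delta>8\varepsilon$.

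For the plain problem, take $k=\lfloor(32\varepsilon)^{-2/3}\rfloor\ge1$. This gives the first term.

For the full problem, put

$$k_*=\frac1{10^6\,\varepsilon^2\sqrt m\,(2\log_2(1/\varepsilon))^4}.$$

If $k_*\ge2$, let $k=2^d$ be the largest power of $2$ not exceeding $k_*$. Then $d\le2\log_2(1/\varepsilon)$, so (3.6) forces $\delta>8\varepsilon$. Now (3.7) gives $N_{\rm ran}>mk_*/56$, which is the second term. If $k_*<2$, the second term is $O(m)$ and is covered by the first. ∎

**Theorem 3.4.** *If $\dim H=\infty$, $m\ge4$ and $0<\varepsilon\le1/3$, then*

$$N_{\rm det}(m,\varepsilon)>\lfloor m/4\rfloor\,\lfloor1/(3\varepsilon)\rfloor.$$

*Proof.* We adapt the adversary of [9]. Put $\nu=\lfloor m/4\rfloor$ and $k=\lfloor1/(3\varepsilon)\rfloor$. Take $C=H$, $u=0$, $R=1$, and disjoint index classes $I_0,I_1$ of size $2\nu$.

We shall choose orthonormal vectors $e_1,\dots,e_k$ and sets $O_j\subset I_{j\bmod2}$. Put $\xi_0(x)=k^{-1/2}$ and $\xi_j(x)=\langle x,e_j\rangle$. Let $S_i$ be the projection onto

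$$\{x:\xi_j(x)=\xi_{j-1}(x)\text{ for all }j\text{ with }i\in O_j\}.$$

The equations for one $i$ involve disjoint coordinates. The unit vector $k^{-1/2}\sum_je_j$ is a common fixed point.

Given a deterministic algorithm with $\nu k$ evaluations, divide them into $k$ consecutive blocks of length $\nu$. In block $j$, answer using only equations $1,\dots,j-1$. After the block, let $O_j$ consist of the indices in $I_{j\bmod2}$ not used in it, so that $|O_j|\ge\nu$. Choose $e_j$ orthogonal to the earlier vectors and to all evaluation points so far. When $j=k$, choose it orthogonal to the output $x$ as well.

These answers agree with the final mappings. Indeed, an index used in block $j$ does not belong to $O_j$, and at the points of that block every later equation reads $0=0$.

Since $\xi_k(x)=0$, the Cauchy-Schwarz inequality gives

$$\sum_{i\in I_0\cup I_1}\|x-S_ix\|^2\ge\frac\nu2\sum_{j=1}^k(\xi_j(x)-\xi_{j-1}(x))^2\ge\frac\nu{2k^2}.$$

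Hence $r(x)\ge1/(\sqrt8\,k)>\varepsilon$. ∎

Since $N_{\rm det}\ge N_{\rm ran}$, Theorems 3.1-3.4 give the following result.

**Corollary 3.1.** *Let $\dim H=\infty$, $m\ge4$ and $0<\varepsilon\le1/32$. Then (1.4) and (1.5) hold. In particular, up to absolute constants,*

(i) *$N_{\rm det}(m,\varepsilon)$ has order $m\varepsilon^{-1}$ when $m\ge\varepsilon^{-2}$;*

(ii) *$N_{\rm ran}(m,\varepsilon)$ has order $m\varepsilon^{-2/3}$ when $m\ge\varepsilon^{-8/3}$.*

**Remark 3.1.** Under the assumptions of Corollary 3.1, the results compare with earlier work as follows.

(i) The classical bound $m\varepsilon^{-2}$ is improved by a factor of order $\min\{\sqrt m,\varepsilon^{-1}\}$ deterministically, and $\min\{\sqrt m,\varepsilon^{-4/3}\}$ with randomization.

(ii) Randomization gains at most a polylogarithmic factor when $m\le\varepsilon^{-2}$. It gains a factor of order $\varepsilon^{-1/3}$ when $m\ge\varepsilon^{-8/3}$.

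(iii) The order $m\varepsilon^{-2/3}+\varepsilon^{-2}$ found in [10, 11] for maxima of convex functions cannot be attained for nonexpansive mappings. For $m$ near $\varepsilon^{-4/3}$ it equals $\varepsilon^{-2}$, whereas (1.5) gives $\varepsilon^{-8/3}$ up to logarithms.

**Remark 3.2.** We do not know whether the factor $\log^4(1/\varepsilon)$ can be removed. Our algorithms store the half-spaces (2.3), and computing a current point is a finite convex quadratic program. We make no optimality claim for this memory or arithmetic.

We end with the problem of [1].

**Corollary 3.2.** *Assume (E), and define $S_0$ by (1.2) with $0<\lambda\le\min\{\kappa_A,\kappa_B\}$. Let $S_1,S_2,\ldots:C\to C$ be nonexpansive with $F=GMEPP\cap\bigcap_{i\ge1}F(S_i)\ne\emptyset$. Let $u\in C$, and let $R>0$ with $R\ge\operatorname{dist}(u,F)$ be given. For each $n\ge1$, apply $\mathcal D(n)$ to $S_0,\dots,S_{n^2-1}$ with $a=u$ and $\rho=R$. Then the procedure completes within $17n^3$ evaluations, the point $x_n=P_C(u+R\bar y)$ satisfies*

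$$\max_{0\le i<n^2}\|x_n-S_ix_n\|\le\frac{26R}n,$$

*and $\{x_n\}$ converges strongly to $P_Fu$.*

*Proof.* By Lemma 2.3(i), every current point has norm at most $\operatorname{dist}(u,F)/R\le1$. So the procedure cannot exit, and $\|x_n-u\|\le\operatorname{dist}(u,F)$. Steps 2 and 3 of Theorem 3.1, together with (2.2), give the two estimates.

By Lemma 2.2, every weak cluster point of $\{x_n\}$ lies in $F$. Its distance from $u$ is at most $\operatorname{dist}(u,F)$, so it equals $P_Fu$. Hence $x_n\rightharpoonup P_Fu$ and $\|x_n-u\|\to\|P_Fu-u\|$. These two facts give $x_n\to P_Fu$. ∎

Corollary 3.2 requires the bound $R$, which Theorem CHW does not. In return, it needs neither the summability condition nor the condition on $\lim_nS_n$. By Theorem 3.4, in infinite dimension and for large $n$, no deterministic method can guarantee the same residual bound with fewer than a constant multiple of $n^3$ evaluations.
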